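\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Dop}{\Delta_{\mathrm{op}}}
\newcommand{\Dcl}{\Delta_{\mathrm{cl}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{The Price of Closed Communities for the \\ Worst-Node Version Age of Fixed-Rate Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ gossiping nodes that a source keeps up to date through one tier of cluster heads. All updates are Poisson, every device has a bounded total rate, and the gossip link rates are arbitrary but fixed. In a \emph{closed} design, which generalizes the architecture of Buyukates, Bastopcu and Ulukus, the nodes are split into communities with one head each. Links between communities are switched off, and their rates are not reused. In an \emph{open} design, all links are kept and any head may update any node. We compare the best designs of the two kinds by the average version age of the worst node. We show that opening the communities improves this age by a factor of at most $O(n^{\frac14})$, and we construct networks with one-way links in which the factor is $\Omega(n^{\frac14}/\log^2 n)$. An open age of $n^{\alpha+o(1)}$ and a closed age of $n^{\beta+o(1)}$ can occur together if and only if $0\le\alpha\le\beta\le\min\{2\alpha,\frac12\}$. In contrast, when every link has the same rate in both directions, the factor is at most $e^{O(\sqrt{\log n\log\log n})}$, so that closed communities attain the optimal scaling exponent. Even then, the factor can be $\Omega(\log n/\log\log n)$.
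\end{abstract}

\section{Introduction}

The age of information \cite{Kaul12, YatesSurvey} measures how long ago the data held by a receiver was generated. When the source changes only at discrete instants, it is natural to count the changes that the receiver has missed instead. This count is the \emph{version age} \cite{Yates21, Abolhassani21}.

Reference \cite{Yates21} derives a recursion for the version age in networks whose nodes gossip at arbitrary fixed Poisson rates. Later works find the age scaling for grids, generalized rings and hypercubes \cite{Srivastava24}, and relate the age to first passage percolation and to the growth of balls in the graph \cite{Maranzatto24}; see also the survey \cite{KaswanSurvey}.

Reference \cite{Buyukates21} introduces community structure. The nodes are divided into clusters, each cluster is fed by its own cluster head, and no gossip passes from one cluster to another. With a suitable number of clusters, this yields version ages of $O(\sqrt n)$, $O(n^{\frac13})$ and $O(\log n)$ for disconnected, ring and fully connected clusters. Connected cluster heads and deeper hierarchies are added in \cite{Buyukates22}. Clustered networks have also been studied under binary freshness \cite{Bastopcu21}, age-aware gossip \cite{Mitra23} and rate-changing gossip \cite{Hasan25}. These works evaluate clusters with prescribed topologies. To our knowledge, the loss caused by isolating the clusters has not been determined.

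In this work, we ask how far the architecture of \cite{Buyukates21} can be improved by removing this isolation. We start from an arbitrary gossip network with fixed link rates and add one tier of cluster heads. A closed design divides the nodes into isolated communities with one head each, and does not reuse the rates of the links that it cuts. An open design keeps every link. Both kinds may choose the number of heads and the rate allocations of the source and the heads, and both are judged by their worst node. We call the ratio of the two optimal ages the \emph{price} of closed communities.

We find that the answer depends on whether the links are reciprocal, i.e., have equal rates in the two directions. Over all networks, the largest price is $n^{\frac14}$ up to a factor of $O(\log^2 n)$. In particular, there is a network with open age $O(n^{\frac14}\log n)$ in which every closed design has age $\Omega(\sqrt n/\log n)$, which is almost the age obtained in \cite{Buyukates21} with no gossip at all. We also determine all possible pairs of open and closed scaling exponents. In reciprocal networks, the price is at most $e^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$. It is not bounded by a constant, since a fully connected network with slow links has price $\Omega(\log n/\log\log n)$.

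The reciprocal result rests on a partition of the nodes into few cells, each of which spreads information quickly over its own links. Related partitions are known for shortest path distance \cite{Awerbuch85, Busch12, Busch23} and for effective resistance \cite{Alev18}. The difficulty here is that gossip can cross a large group of weak links quickly even though every single path is slow, and the nodes in that group must themselves be kept fresh. Our proof borrows ball growing from \cite{Awerbuch85}, repeated contraction from \cite{Alon95}, and cluster aggregation from \cite{Busch12, Busch23}, and it supplies a substitute for the shortest paths on which these methods rely.

\section{System Model and the Age Metric}\label{sec:model}

A network consists of nodes $\cN=\{1,\ldots,n\}$ and rates $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}\le\lambda$. Node $i$ sends its version to node $j$ at the points of a rate $\lambda_{ij}$ Poisson process, and $j$ keeps the newer of the two versions. The network is \emph{reciprocal} if $\lambda_{ij}=\lambda_{ji}$ for all $i,j$. Uniform gossip on any regular undirected graph is an example. The source, denoted by $0$, creates new versions at rate $\lambda_e$. All Poisson processes are independent.

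A design adds finitely many cluster heads. The source updates head $c$ at rate $\sigma_c$, where $\sum_c\sigma_c\le\lambda_s$. Head $c$ updates node $i$ at rate $\mu_{ci}$, where $\sum_i\mu_{ci}\le\lambda_c$. As in \cite{Buyukates21}, the source sends only to the heads, and the heads receive only from the source. An \emph{open} design has no further restriction. A \emph{closed} design also partitions $\cN$ into nonempty communities, one for each head. A head then updates only its own community, and the links between different communities are deleted. The remaining links keep their rates. The designs in \cite{Buyukates21} are closed designs with equal community sizes and uniform allocations.

Let $\Delta_i$ be the limit, as time grows, of the expected number of versions by which node $i$ lags the source. The \emph{age of a design} is $\max_{i\in\cN}\Delta_i$. For a given network, $\Dop$ and $\Dcl$ denote the infimum of the age over open and over closed designs, and the price is $\Dcl/\Dop$. We take $\lambda_e=\lambda_s=\lambda_c=\lambda=1$. Throughout, $n\ge2$, $\log$ is the base 2 logarithm, and $L=\lceil\log n\rceil$.

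Give each link of rate $r$ an independent exponential length with mean $1/r$. Let $T(X,Y)$ be the length of a shortest directed path from the set $X$ to the set $Y$. We write $T_Q$ when paths must stay inside $Q$, so that $T_{\cN}$ uses gossip links only. By \cite[Thm.~2]{Maranzatto24}, the classical age of node $i$ at time $t$ is distributed as $\min\{T(0,i),t\}$. Since versions are created at unit rate,
\begin{align}\label{eq:fpp}
 \Delta_i=\E[T(0,i)].
\end{align}
Hence $\Dop\le\Dcl$, and other fixed values of $\lambda_e,\lambda_s,\lambda_c,\lambda$ change our bounds only by constant factors.

The set reached from $X$ within time $\tau$ is a Markov process in $\tau$. It can be generated by placing a Poisson clock on each link, and adding the receiver when a clock rings at a sender that is already reached. This process is monotone in its initial set, and the same holds with all links reversed. We use three consequences.

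\emph{Cut bound:} If $i\in X$, $0\notin X$, and the links entering $X$ have total rate $r$, then $\Delta_i\ge1/r$. This is because the shortest of these links has mean length $1/r$. In particular, every design has age at least $1$. Taking $X$ to be a community together with its head shows that a closed design of age at most $t$ has $\sigma_c\ge1/t$ for all $c$, and thus has at most $t$ communities.

\emph{Restart bound:} If $\PP(T(X,Y)\le\tau)\ge p$, then $\PP(T(X,Y)>j\tau)\le(1-p)^j$ for integers $j\ge 0$, and $\E[T(X,Y)]\le\tau/p$. To see this, reset the reached set to $X$ every $\tau$ time units.

\emph{Relay bound:} Growing backwards from $Z$ until $Y$ is met, and restarting from the vertex met, gives
\begin{align}\label{eq:relay}
 \E[T(X,Z)]\le\max_{y\in Y}\E[T(X,y)]+\E[T(Y,Z)].
\end{align}

We also use $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

\section{Version Age with Closed and Open Communities}\label{sec:main}

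In this section, we bound the price for several classes of networks. We first extract from an open design a property of the gossip links alone.

\begin{lemma}\label{lem:pi}
Suppose that an open design has age $D$. Let $\tau=2D$ and $B_v=\{u\in\cN:T_{\cN}(u,v)\le\tau\}$. There is a probability distribution $\pi$ on $\cN$ such that, for every $v\in\cN$,
\begin{align}\label{eq:pi}
 \E\left[\min\{1,\tau^2\pi(B_v)\}\right]\ge\tfrac12 .
\end{align}
\end{lemma}

\begin{Proof}
The numbers $\sum_c\sigma_c\mu_{cu}$ sum to at most $1$ over $u$, so some distribution $\pi$ dominates them. If $T(0,v)\le\tau$, then for some head $c$ and some $u\in B_v$, the links $(0,c)$ and $(c,u)$ both have length at most $\tau$. Given the gossip link lengths, this has probability at most $\min\{1,\tau^2\pi(B_v)\}$ by the union bound. On the other hand, $\PP(T(0,v)\le\tau)\ge\frac12$ by Markov's inequality.
\end{Proof}

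Summing (\ref{eq:pi}) over $v$ shows that some node reaches at least $n/(2\tau^2)$ nodes on average within time $\tau$. This average is $1$ without gossip, at most $1+\tau$ in a disjoint union of the rings of \cite{Buyukates21}, and at most $e^{\tau}$ in any network. Thus, open designs do not improve the three scalings in \cite{Buyukates21}, and a large price has to come from other topologies.

\subsection{Version Age in General Networks}

We consider two extreme closed designs. The first ignores gossip, as in \cite[Thm.~2]{Buyukates21}. It uses at most $\lceil\sqrt n\rceil$ communities of at most $\lceil\sqrt n\rceil$ nodes with uniform rates, and has age at most $2\lceil\sqrt n\rceil\le4\sqrt n$.

The second uses a single community. Its head $c$ has $\sigma_c=1$ and $\mu_{cu}=\pi(u)$, with $\pi$ from Lemma~\ref{lem:pi}. Then
\begin{align}\label{eq:quarter}
 \PP\left(T(c,v)\le\tau^2+\tau\right)\ge\E\left[1-e^{-\tau^2\pi(B_v)}\right]\ge\tfrac14 .
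\end{align}
By the restart bound, $\Delta_v\le1+4(\tau^2+\tau)\le25D^2$.

\begin{theorem}\label{thm:general}
Every network satisfies
\begin{align}
 \Dcl\le\min\left\{25\Dop^2,\,4\sqrt n\right\}\le10\,n^{\frac14}\Dop .
\end{align}
\end{theorem}

Theorem~\ref{thm:general} follows by letting $D$ tend to $\Dop$ and bounding the minimum by the geometric mean. One might expect a partition that is tailored to the network to do much better than these two extremes. Next, we show that this is false in general.

\subsection{Version Age in Networks with One-Way Links}\label{sec:oneway}

We build a layered network in which a community of age at most $t$ can hold only $O(t)$ designated nodes of each level, while the levels keep getting wider. The last level is then too wide to be covered by $t$ communities.

Let $\delta$ and $b$ be powers of two with $768\log n\le\delta\le n^{\frac14}$ and $3\log n\le b<6\log n$. We set
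\begin{align}\label{eq:param}
 y=\frac{\delta}{4b},\quad t=by^2,\quad \epsilon=\frac1{2bt},\quad h=\log\frac y2 .
\end{align}
Note that $y\ge32$, $y\delta=4t$ and $h\le b$. The network has levels $0,\ldots,h+1$. Level $\ell$ consists of $W_\ell$ disjoint \emph{units}, where
\begin{align}
 W_\ell=64\,t\,2^\ell\ \ (\ell\le h),\qquad W_{h+1}=16t^2 .
\end{align}
Each unit has one node called its \emph{port}. A unit of level $\ell+1$ has $b2^\ell$ input \emph{slots}, and each slot is assigned to a port of level $\ell$. Several slots may share a port, in which case their rates add. There are three kinds of units.

A unit of level $0$ is a single node with no incoming gossip link. A unit of level $h+1$ is a single node that each of its slots updates at rate $\epsilon$. Its total input rate is $b2^h\epsilon=1/\delta$.

A unit of level $\ell+1$, for $0\le\ell<h$, is a uni-directional ring of $by$ \emph{stages}. A stage consists of a gate, a pool of $p_\ell=by/2^{\ell+1}\ge2$ nodes, and a hub. The links and their rates are
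\begin{align*}
 \text{previous hub}\xrightarrow{1/\delta}\text{gate}\xrightarrow{1/\delta}\text{each pool node}\xrightarrow{\;1\;}\text{hub}.
\end{align*}
One of the hubs is the port. The ring is divided into $b$ \emph{blocks} of $y$ consecutive stages, and each block owns $2^\ell$ of the slots. A slot updates every pool node of its block at rate $\epsilon$. Thus, the slots feed each pool at total rate $p_\ell2^\ell\epsilon=1/\delta$.

A level of ring units has at most $W_{\ell+1}\cdot by\cdot2p_\ell=128bt^2$ nodes. The total number of nodes is therefore at most
\begin{align}
 64t+16t^2+128hbt^2\le256b^2t^2=\delta^4\le n .
\end{align}
We bring it to exactly $n$ by attaching a balanced binary tree, with links of rate $\frac12$ directed away from the root, to one node of level $h+1$. The slots are assigned by the usual union bound for expanders; see, e.g., \cite{Hoory06}.

\begin{lemma}\label{lem:wiring}
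For each $\ell\le h$, the slots of level $\ell+1$ can be divided equally among the ports of level $\ell$ so that the following holds. For every set $A$ of at most $8t$ ports, fewer than $4t$ units have $b$ or more slots assigned to $A$.
\end{lemma}

\begin{Proof}
Since $W_\ell$ divides $W_{\ell+1}$, equal divisions exist. We choose one uniformly at random. It suffices to consider $|A|=8t$. Any $j$ given slots all fall in $A$ with probability at most $(8t/W_\ell)^j=2^{-(\ell+3)j}$. A unit has $\binom{b2^\ell}{b}\le(e2^\ell)^b$ subsets of $b$ slots. Thus, the probability that some $A$ and some $4t$ units violate the claim is at most
\begin{align}
 W_\ell^{8t}\,W_{\ell+1}^{4t}\left(\frac e8\right)^{4tb}<\left(n^32^{-b}\right)^{4t}\le1 ,
\end{align}
and a valid assignment exists.
\end{Proof}

With this assignment, a port of level $\ell<h$ spends rate $byW_{\ell+1}/(\delta W_\ell)=\frac12$ on the next level, and a port of level $h$ spends $W_{h+1}/(\delta W_h)=\frac18$. Within a ring, a hub spends $1/\delta$, a gate spends $p_\ell/\delta\le\frac18$, and a pool node spends $1$. Hence every node has total rate at most $1$.

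First, we consider an open design. Level $0$ has $64t\le\delta^2$ nodes, so at most $\delta$ heads, each serving at most $\delta$ of them, give these nodes age at most $2\delta$. The port of a ring unit is reached from the ports of the previous level in expected time at most $\delta+1$, through the shortest slot link into its own pool. For a node of level $h+1$, this time is at most $\delta$. By (\ref{eq:relay}), every port has age at most $3\delta+h(\delta+1)$. The same argument applies to every hub. A gate or a pool node is at most $2\delta$ behind the previous hub, and a tree node is at most $2\log n$ behind the root. Thus,
\begin{align}\label{eq:openage}
 \Dop\le5\delta+h(\delta+1)+2\log n=O(\delta\log n).
\end{align}

Next, we consider closed designs. A hub needs only one fresh arrival anywhere in its pool. An individual pool node hears from a given slot too rarely to stay fresh, and so it depends on its gate. This dependence pulls a community around the entire ring. We say that a community \emph{pays} for a unit if its head updates the nodes of that unit at total rate at least $\frac1{4t}$.

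\begin{lemma}\label{lem:unit}
In a closed design of age at most $t$, suppose that a community $C$ contains the port of a unit $U$ of level at least $1$. Then either $C$ pays for $U$, or at least $b$ slots of $U$ are assigned to ports in $C$.
\end{lemma}

\begin{Proof}
Suppose that neither holds. Then each node of $U\cap C$ is updated by its head and by the slots at a total rate below $\frac1{4t}+b\epsilon<\frac1t$. By the cut bound, it must have an incoming link from another node of $U\cap C$. This is impossible when $U$ is a single node, so $U$ is a ring. If a hub is in $C$, then so is one of its pool nodes, hence its gate, and hence the previous hub. Starting from the port, we find that all hubs of $U$ are in $C$.

Since there are $b$ blocks, some block has no slot assigned to a port in $C$. Let $z$ be its last hub. A path from the source to $z$ either uses a link from the head of $C$ into $U$, or crosses all $y$ hub-to-gate links that end in this block. Therefore, $T(0,z)\ge\min\{X,Z\}$, where $X$ is the shortest of these head links and $Z$ is the total length of these $y$ links. The variables $X$ and $Z$ are independent, and $\PP(X>2t)\ge e^{-1/2}$. Since $Z$ has mean $y\delta=4t$ and variance $y\delta^2$, Chebyshev's inequality gives $\PP(Z\le2t)\le4/y\le\frac18$. We obtain
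\begin{align}
 \Delta_z\ge2t\cdot e^{-1/2}\cdot\tfrac78>t,
\end{align}
which is a contradiction.
\end{Proof}

Now suppose that a closed design has age at most $t$, and fix a community. By the cut bound, it contains at most $t$ ports of level $0$. It pays for at most $4t$ units. If it contains at most $8t$ ports of level $\ell$, then by Lemmas~\ref{lem:wiring} and~\ref{lem:unit} it contains at most $4t+4t$ ports of level $\ell+1$. By induction, it contains at most $8t$ nodes of level $h+1$. There are at most $t$ communities, so they cover at most $8t^2<W_{h+1}$ of these nodes, which is impossible. Hence $\Dcl\ge t=\delta^2/(16b)$.

\begin{theorem}\label{thm:oneway}
For every power of two $\delta$ with $768\log n\le\delta\le n^{\frac14}$, there is a network of $n$ nodes with
\begin{align}
 \Dop=O(\delta\log n),\qquad \Dcl\ge\frac{\delta^2}{96\log n}.
\end{align}
Consequently, the largest price among networks of $n$ nodes is $\Omega(n^{\frac14}/\log^2n)$ and $O(n^{\frac14})$.
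\end{theorem}

The first part of Theorem~\ref{thm:oneway} follows from (\ref{eq:openage}) and $b<6\log n$. The second follows by taking the largest admissible $\delta$ and using Theorem~\ref{thm:general}. In the open design above, no node is served by two heads. The entire loss is thus due to the deleted links.

\begin{theorem}\label{thm:region}
There is a sequence of networks with $\Dop=n^{\alpha+o(1)}$ and $\Dcl=n^{\beta+o(1)}$ if and only if $0\le\alpha\le\beta\le\min\{2\alpha,\frac12\}$.
\end{theorem}

\begin{Proof}
Necessity follows from $1\le\Dop\le\Dcl$ and Theorem~\ref{thm:general}. For sufficiency, we take $\lfloor n^{2\alpha}/2\rfloor$ isolated nodes, and place on the other nodes the network of Theorem~\ref{thm:oneway} with $\delta=n^{\beta/2+o(1)}$. Designs for the two parts can be combined by halving the source rates, which at most doubles the ages. The isolated nodes admit a closed design of age $O(n^\alpha)$. Applying Theorem~\ref{thm:general} to the other part, we get $\Dop=O(n^\alpha+\delta\log n)$ and $\Dcl=O(n^\alpha+\delta^2\log^2n)$. Conversely, (\ref{eq:pi}) forces $\pi(v)\ge1/(2\tau^2)$ at every isolated node, so $\Dop=\Omega(n^\alpha)$. Restricting a closed design to the other part gives $\Dcl\ge\delta^2/(96\log n)$.
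\end{Proof}

\subsection{Version Age in Reciprocal Networks}\label{sec:recip}

We now assume $\lambda_{ij}=\lambda_{ji}$. We may then give the two directions of a gossip link the same length, since this does not change the law of the reached set. Thus, $T_Q$ is symmetric and satisfies the triangle inequality for $Q\subseteq\cN$. We define
\begin{align}
 \diam(Q)=\max_{u,v\in Q}\E[T_Q(u,v)],
\end{align}
and call $\E[T_Q(u,v)]$ the distance between $u$ and $v$ in $Q$. Enlarging $Q$ does not increase this distance. For disjoint sets, we write $\lambda(X,Y)=\sum_{i\in X,j\in Y}\lambda_{ij}$.

We begin by replacing an open design with a set of seeds.

\begin{lemma}\label{lem:seeds}
If an open design has age $D$, then there is a set $S\subseteq\cN$ with $|S|\le40LD^2$ and $\E[T_{\cN}(S,v)]\le16D$ for all $v\in\cN$.
\end{lemma}

\begin{Proof}
Draw a batch of $\lceil\tau^2\rceil\le5D^2$ nodes independently from $\pi$. As in (\ref{eq:quarter}), it meets $B_v$ with probability at least $\frac14$. Call the batch good for $v$ if the conditional probability of this event, given the batch, is at least $\frac18$. A batch is then good with probability at least $\frac18$. Since $n(7/8)^{8L}<1$, there are $8L$ batches that include a good one for every $v$. Let $S$ be their union and apply the restart bound.
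\end{Proof}

From here on, $S$ is any set with $\E[T_{\cN}(S,v)]\le d$ for all $v$, where $d>0$. Our goal is a partition of $\cN$ into $O(|S|)$ cells of diameter $d\,n^{o(1)}$. We obtain it by merging cells in rounds.

A round starts from a partition $\cP$ into $M$ cells of diameter at most $t$, where $t>0$. We view the cells as the vertices of a graph with edge weights
\begin{align}\label{eq:weight}
 w(C,C')=\min\{1,\,t\lambda(C,C')\}.
\end{align}
The truncation ensures that a cell of large weighted degree has many different neighbors. A family of cells is \emph{tight} if its union has diameter at most $Kt$. Here $K=c_0L^3$, and $c_0\ge1$ is an absolute constant fixed by the next proof. That proof combines two familiar steps: finding an expander in a dense graph, in the spirit of \cite{Komlos96}, and tracking the informed volume, as in \cite{Giakkoupis11}.

\begin{lemma}\label{lem:dense}
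Let $\mathcal E$ be a set of edges between cells with total weight at least $16LM$. There is a nonempty tight family $\cF$ in which every cell is joined to another cell of $\cF$ by an edge of $\mathcal E$.
\end{lemma}

\begin{Proof}
In this proof, weights count only edges of $\mathcal E$. Let $e(\cA)$ be the weight inside a family $\cA$, and let $\eta=\frac1{2L}$. Choose a nonempty $\cF$ that maximizes $e(\cF)^{1-\eta}/|\cF|$. Since $e(\cP)^\eta\le n^{2\eta}\le2$, the maximum is at least $8L$. Hence $e(\cF)\ge1$ and $e(\cF)\ge8L|\cF|$. By maximality, every $\cA\subseteq\cF$ satisfies
\begin{align}\label{eq:maximal}
 \frac{e(\cA)}{e(\cF)}\le\left(\frac{e(\cA)}{e(\cF)}\right)^{1-\eta}\le\frac{|\cA|}{|\cF|}.
\end{align}
Taking $\cA$ to be $\cF$ minus one cell shows that every weighted degree in $\cF$ is at least $e(\cF)/|\cF|\ge8L$. Let $\vol(\cA)$ be the sum of these degrees over $\cA$.

Suppose that $\cA\ne\emptyset$ and $\vol(\cA)\le\frac12\vol(\cF)$, and let $\gamma$ be the weight between $\cA$ and $\cF\setminus\cA$. Let $a$ and $a'$ be the fractions of $e(\cF)$ that lie inside $\cA$ and inside $\cF\setminus\cA$. Then $a\le a'$, so $a\le\frac12$ and $a^{1-\eta}\ge2^\eta a\ge(1+\frac1{3L})a$. By (\ref{eq:maximal}), $a^{1-\eta}+a'\le1$. Therefore $\gamma=(1-a-a')e(\cF)\ge e(\cA)/(3L)$. Since $\vol(\cA)=2e(\cA)+\gamma$, we get
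\begin{align}\label{eq:expansion}
 \gamma\ge\frac{\vol(\cA)}{8L}\ge1 .
\end{align}

Next, grow the reached set from a node $u$ inside the union of $\cF$, in epochs of length $(2L+3)t$. Let $\cA$ be the family of cells that contain a reached node at the start of an epoch, and suppose that $\vol(\cA)\le\frac12\vol(\cF)$. By Markov's inequality and the restart bound, all nodes of these cells are reached within the first $2(L+1)t$ time units with probability at least $1-n2^{-L-1}\ge\frac12$.

For $C\in\cF\setminus\cA$, let $w_C$ be the weight between $C$ and $\cA$. In the last $t$ time units, some link from $\cA$ to $C$ rings with probability at least $\frac12\min\{1,w_C\}$, independently over $C$. The degree of $C$ is at least $\max\{1,w_C\}$. Given success in the first part of the epoch, the volume gained thus dominates
\begin{align}
 X=\sum_{C\in\cF\setminus\cA}\max\{1,w_C\}\,\xi_C,
\end{align}
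where the $\xi_C$ are independent Bernoulli variables with means $\frac12\min\{1,w_C\}$. We have $\E[X]=\gamma/2$. Each coefficient is at most $\gamma$ by (\ref{eq:expansion}), so the variance of $X$ is at most $\gamma^2/2$. Cantelli's inequality gives $\PP(X\ge\gamma/4)\ge\frac19$.

Thus, whatever the past, an epoch multiplies $\vol(\cA)$ by at least $1+\frac1{32L}$ with probability at least $\frac1{18}$. The volume lies between $1$ and $n^2$, so it exceeds $\frac12\vol(\cF)$ after at most $64L^2$ such successes. At most two further epochs on average suffice to reach all nodes of these cells. Let $\tau_u$ be the first time at which the completely reached cells hold more than half of the volume. We have shown that $\E[\tau_u]=O(L^3t)$. For any two nodes $u$ and $v$, the two corresponding families share a cell. Their passage time is therefore at most $\tau_u+\tau_v$, and $\cF$ is tight if $c_0$ is large enough.
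\end{Proof}

The first half of a round makes the graph of cells sparse by ball growing \cite{Awerbuch85}, with tight families in the role of edges.

\begin{lemma}\label{lem:sparse}
The cells of $\cP$ can be merged into a partition $\cP'$ whose cells have diameter at most $R=2(L+1)Kt$ and satisfy
\begin{align}\label{eq:sparse}
 \sum_{\{Q,Q'\}\subseteq\cP',\,Q\ne Q'}\min\{1,\,t\lambda(Q,Q')\}\le17LM .
\end{align}
\end{lemma}

\begin{Proof}
We repeat the following step until no cell remains. Let $\cF_0$ consist of one remaining cell. Let $\cF_{i+1}$ be the union of all tight families of remaining cells that intersect $\cF_i$. Single cells are tight, so $\cF_i\subseteq\cF_{i+1}$. Take the first $i$ with $|\cF_{i+1}|\le2|\cF_i|$, and note that $i\le L$. Remove the cells of $\cF_i$ and merge them into a new cell $Q$. Every node of $Q$ is within distance $(i+1)Kt$ in $Q$ of a fixed node of the initial cell, so $\diam(Q)\le R$. Call an edge from $\cF_i$ to a cell that still remains \emph{near} if that cell is in $\cF_{i+1}$, and \emph{far} otherwise.

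The near edges of this step lead to at most $|\cF_i|$ old cells, and hence to at most $|\cF_i|$ new cells. Over all steps, the pairs $\{Q,Q'\}$ joined by a near edge thus contribute at most $M$ to (\ref{eq:sparse}). Since $\min\{1,\cdot\}$ is subadditive, the other pairs contribute at most the total weight of the far edges.

Suppose that this weight is at least $16LM$, and apply Lemma~\ref{lem:dense} to the far edges to get $\cF$. Consider the first step that removes a cell of $\cF$, say $C$. At the start of that step, $\cF$ is a tight family of remaining cells, and it intersects $\cF_i$. Hence $\cF\subseteq\cF_{i+1}$. Every edge from $C$ to another cell of $\cF$ is then either inside $Q$ or near. This contradicts the choice of $\cF$.
\end{Proof}

The second half of a round uses the seeds. Their proximity lets us attach to each cell a list of cells that acts like a shortest path.

\begin{lemma}\label{lem:lists}
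There is a set of at most $|S|+272L^2Md/t$ cells of $\cP'$, called portals, with the following property. Each cell $C\in\cP'$ has a list $C=C_1,C_2,\ldots$ of cells that includes a portal and satisfies $\diam(C_1\cup\cdots\cup C_j)\le4R$ for every $j$.
\end{lemma}

\begin{Proof}
Fix $v\in C$, and write $Q_j=C_1\cup\cdots\cup C_j$. If $Q_j$ meets $S$, we stop. Otherwise, we append any new cell $C'$ with
\begin{align}\label{eq:append}
 \E[T_{Q_j\cup C'}(v,C')]\le t .
\end{align}
If there is no such cell, we stop and call the list \emph{stuck}. By (\ref{eq:relay}) and symmetry, every node of $C_j$ is within distance $t+R\le2R$ of $v$ in $Q_j$. This gives the diameter bound.

Consider a stuck list with union $Q$. For a cell $C'$ outside it, let $p(C')=\PP(T_{Q\cup C'}(v,C')\le2d)$. With probability at least $\frac12$, there is a path of length at most $2d$ from $v$ to $S$. Looking at its first node outside $Q$, we see that $\sum_{C'}p(C')\ge\frac12$. As (\ref{eq:append}) fails, the restart bound gives $p(C')\le2d/t$. The event also requires a link of length at most $2d$ between $Q$ and $C'$, so $p(C')\le2d\,\lambda(Q,C')$. Combining these bounds,
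\begin{align}\label{eq:stuck}
 \sum_{C'}\min\{1,\,t\lambda(Q,C')\}\ge\frac t{4d}.
\end{align}

Give $\cP'$ the weights (\ref{eq:weight}), with the same $t$. By (\ref{eq:stuck}) and subadditivity, the weighted degrees of the cells in a stuck list sum to at least $t/(4d)$. By (\ref{eq:sparse}), all degrees sum to at most $34LM$. A cell drawn with probability proportional to its degree therefore lies in a given stuck list with probability at least $1/x$, where $x=136LMd/t$. In particular, $x\ge1$ if any list is stuck. In that case, $\lceil Lx\rceil\le2Lx$ independent draws miss a given stuck list with probability at most $e^{-L}<1/n$. Hence some set of at most $2Lx$ cells meets all stuck lists. We take these cells, and the cells that meet $S$, as the portals.
\end{Proof}

Different lists may overlap. We resolve this with the cluster aggregation method of \cite{Busch12, Busch23}, in which groups absorb unassigned prefixes of shortest paths. We include the argument because our lists are not paths.

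\begin{lemma}\label{lem:aggregate}
The cells of $\cP'$ can be merged into groups of diameter at most $9L^2R$, with one group for each portal.
\end{lemma}

\begin{Proof}
Initially, each portal is a group and all other cells are unassigned. An unassigned cell \emph{points} to the group that contains the first assigned cell of its list. To \emph{expand} a group, we take all cells that point to it and simultaneously add, from each of their lists, the cells before the first assigned one. Each such prefix, together with that first assigned cell, has diameter at most $4R$ and now lies in the group. An expansion therefore raises the diameter of the group by at most $8R$.

In a \emph{phase}, we visit the groups in turn. We expand the current group for as long as the number of cells pointing to it exceeds the number of cells it has gained in this phase. An expansion takes a gain of $a$ to at least $2a+1$, so a group is expanded at most $L$ times in a phase.

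A cell that points to a group at the end of the phase also pointed to it at the end of that group's turn. Indeed, the group has not changed since then, and assigned cells stay assigned. Thus, the number of cells left unassigned is at most the number assigned during the phase. Each phase at least halves the number of unassigned cells, and none is left after $L$ phases. The final diameters are at most $R+8L^2R$.
\end{Proof}

\begin{lemma}\label{lem:partition}
If a reciprocal network has a set $S$ with $\E[T_{\cN}(S,v)]\le d$ for all $v$, then $\cN$ has a partition into at most $3|S|$ cells of diameter at most $d\,e^{O(\sqrt{\log n\log\log n})}$.
\end{lemma}

\begin{Proof}
Let $g\ge2$. We start from single-node cells, with $t=272L^2gd$. By Lemmas~\ref{lem:sparse}--\ref{lem:aggregate}, a round replaces $t$ by $9L^2R=O(L^6)\,t$. Since $t$ only grows, it replaces $M$ by at most $|S|+M/g$. After $J=\lceil\log n/\log g\rceil$ rounds, there are at most $2|S|+1\le3|S|$ cells, and their diameters are at most $272L^2gd\,(O(L^6))^J$. For large $n$, we select $\log g=\sqrt{\log n\log\log n}$.
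\end{Proof}

\begin{theorem}\label{thm:recip}
Every reciprocal network satisfies
\begin{align}
 \Dcl\le e^{O(\sqrt{\log n\log\log n})}\,\Dop ,
\end{align}
where the implied constant is absolute.
\end{theorem}

Theorem~\ref{thm:recip} follows by applying Lemmas~\ref{lem:seeds} and~\ref{lem:partition} to an open design of age $D\le2\Dop$, with $d=16D$. This gives $M\le120LD^2$ cells. With $m=\lceil\sqrt M\rceil$, we arrange them into at most $m$ communities of at most $m$ cells each. The source updates each head at rate $1/m$, and each head updates one node in each of its cells at rate $1/m$. The age of any node is then at most $2m=O(D\sqrt L)$ plus the diameter of its cell.

Thus, of the whole triangle in Theorem~\ref{thm:region}, only the side $\beta=\alpha$ is possible for reciprocal networks. Unlike in \cite{Buyukates21}, the communities used here may have unequal sizes, and a head need not update its nodes uniformly.

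\subsection{Version Age in Slow Fully Connected Networks}

The factor in Theorem~\ref{thm:recip} cannot be replaced by a constant. Let $r=\sqrt n/\ln n$, and let $\lambda_{ij}=\frac1{rn}$ for all $i\ne j$.

For an open design, we use $m=\lceil r\rceil$ heads with $\sigma_c=1/m$ and $\mu_{ci}=1/n$. Let $s=\lceil\ln^2n\rceil$. Growing backwards from a node over gossip links, we reach $s$ nodes in expected time $\sum_{j<s}\frac{rn}{j(n-j)}=O(r\log s)$. The head links into these nodes have total rate $ms/n\ge1/r$, and the source link into any head has mean length $m$. Thus, $\Dop=O(r\log\log n)$.

Next, suppose that a closed design has age at most $t=\sqrt n/10$. It has at most $t$ communities, so one of them has $k\ge n/t=100t$ nodes. By Markov's inequality, at least $k/2$ of these nodes on average are reached from their head within time $2t$. A path of $j$ links has length at most $2t$ with probability at most $(2t)^j/j!$ times the product of its rates. Summing over the paths that start at the head,
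\begin{align}\label{eq:paths}
 \frac k2\le\sum_{j\ge1}\left(\frac k{rn}\right)^{j-1}\frac{(2t)^j}{j!}\le2t\,n^{\frac k{5n}} .
\end{align}
Since $k\le n$, this gives $k\le n^{0.7}$. Substituting this back into (\ref{eq:paths}) gives $k\le(4+o(1))t$, which contradicts $k\ge100t$ for large $n$. Hence $\Dcl\ge\sqrt n/10$.

\begin{theorem}\label{thm:complete}
In the fully connected network with link rates $\lambda_{ij}=n^{-\frac32}\ln n$, the price of closed communities is $\Omega(\log n/\log\log n)$.
\end{theorem}

Theorem~\ref{thm:complete} follows by dividing the two bounds. We do not know whether the price is polylogarithmic in every reciprocal network.

Finally, we comment on the scope of these results. The upper bounds in Theorems~\ref{thm:general} and~\ref{thm:recip} remain valid if a node may move the rate of a deleted link to its other links, since this only lowers the closed age. The examples in Theorems~\ref{thm:oneway}, \ref{thm:region} and~\ref{thm:complete} rely on fixed link rates. We have not treated the age averaged over the nodes.

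\section{Numerical Results}

The gaps in Section~\ref{sec:main} are asymptotic, and the construction in Section~\ref{sec:oneway} requires a very large $n$. In this section, we evaluate the price in a small case that admits a closed form. We take the disconnected network with $n=120$ and unit rates, which is also evaluated in \cite{Buyukates21}. There are no gossip links to delete, so the only gain comes from letting several heads serve the same node.

First, consider a closed design of age $t$. A community of $k_c$ nodes has a node of age at least $1/\sigma_c+k_c$, and so $k_c\le\sigma_ct^2/4$. Summing over $c$ gives $\Dcl\ge2\sqrt n$. For $n=120$, this bound is about $21.9$, while the design of \cite{Buyukates21} with $12$ clusters of $10$ nodes has age $22$.

Second, consider an open design. Some node $v$ has $\sum_c\sigma_c\mu_{cv}\le1/n$. Let $X_c$ be the length of the link $(c,v)$, and let $f_x(\mu)=\int_0^x(1-e^{-\mu z})\,dz$. This function is concave and increasing in $\mu$, with $f_x(0)=0$. Two uses of Jensen's inequality give
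\begin{align}
 \PP(T(0,v)>x)&=\prod_c\E\left[e^{-\sigma_c(x-X_c)^+}\right]\nonumber\\
 &\ge e^{-\sum_c\sigma_cf_x(\mu_{cv})}\ge e^{-f_x(1/n)} .
\end{align}
With $m$ heads, $\sigma_c=1/m$ and $\mu_{ci}=1/n$, the product decreases to this bound as $m\to\infty$. Integrating over $x$ and substituting $z=1-e^{-x/n}$, we obtain
\begin{align}
 \Dop=n\int_0^1(1-z)^{n-1}e^{nz}\,dz=\sum_{i\ge0}\,\prod_{j=1}^i\frac1{1+\frac jn}.
\end{align}
These are the products that appear in the ring analysis of \cite[Lemma~2]{Buyukates21}, and their sum is asymptotic to $\sqrt{\pi n/2}$. For $n=120$, we get $\Dop\approx14.07$ and a price of about $1.56$. As $n$ grows, the price for disconnected nodes tends to $\sqrt{8/\pi}\approx1.60$.

\end{document}
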